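\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\T}{\mathbf{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\alc}{\mathcal{ALC}}
\newcommand{\alcio}{\mathcal{ALCIO}}
\newcommand{\alcqo}{\mathcal{ALCQO}}
\newcommand{\Tmin}{\alc{+}\T_{\mathsf{min}}}
\newcommand{\Tplus}{\alc{+}\T^{+}_{\mathsf{min}}}
\newcommand{\nexpnp}{\mathsf{NExp}^{\mathsf{NP}}}
\newcommand{\ab}{\mathsf{ab}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\Min}{\mathsf{Min}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{On the Complexity of the Non-Monotonic Description Logic $\Tplus$:\\
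A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-monotonic description logic $\Tplus$ adds $k$ typicality operators to
$\alc$ and draws its conclusions from the models in which atypicality is
minimal. Fern\'andez Gil showed that, for $k\geq 2$, concept satisfiability in
this logic is $\nexpnp$-complete, while subsumption and instance checking are
co-$\nexpnp$-complete. His proof translates to and from circumscribed knowledge
bases and relies on their complexity. We give a short proof that does not use
circumscription. The upper bounds come from one filtration lemma, applied twice.
The lower bounds come from one reduction from quantified Boolean formulas with
function variables. The argument works for every $k\geq 1$, so it also gives the
exact complexity of the single-operator logic $\Tmin$, which Fern\'andez Gil left
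open.
\end{abstract}

\section{Introduction.}

Description logics (DLs) describe a domain by inclusions between concepts and by
assertions about individuals \citep{handbook}. In a classical DL an inclusion
tolerates no exceptions. Several non-monotonic formalisms have been combined with
DLs to change this, among them default logic \citep{BH95} and circumscription
\citep{BLW09}.

The logic $\Tmin$ of \citet{GGOP13} takes a preferential approach. It orders the
elements of the domain by normality, writes $\T(A)$ for the most normal instances
of $A$, and keeps only the models in which atypicality is minimal. Having a
single order has a cost. Given
\[
\mathsf{Pine}\sqsubseteq\mathsf{Tree},\qquad
\T(\mathsf{Tree})\sqsubseteq\mathsf{Deciduous}\sqcap\mathsf{Tall},\qquad
\T(\mathsf{Pine})\sqsubseteq\neg\mathsf{Deciduous},
\]
no typical pine is a typical tree, so the default about height never applies to
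it. \citet{FG14} therefore introduced $\Tplus$, which has $k$ independent orders
and a typicality operator for each. His main result is that, for $k\geq 2$,
concept satisfiability is $\nexpnp$-complete, and subsumption and instance
checking are co-$\nexpnp$-complete.

That proof consists of a translation into concept-circumscribed knowledge bases,
a translation back, and reductions among the three reasoning tasks. The bounds
themselves are imported from \citet{BLW09}, who obtain them from a bounded model
property and from a reduction of a succinct graph colouring problem. Their
hardness theorem has also served as a starting point in later work on
circumscription \citep{LMN23}. For $k=1$, \citet{GGOP13} proved the upper bounds
with a tableau calculus, but their matching lower bound needs nominals.
\citet{FG14} lists the case $k=1$ without nominals as open, and we know of no
later solution.

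In this paper we prove the completeness results directly, for every $k\geq 1$.
The only outside result we use is the standard fact that Boolean sentences of the
form $\exists f\,\forall g\,\exists\vec x\;\theta$, with $f$ and $g$ ranging over
functions, are hard for $\nexpnp$ \citep{Lohrey12,Lueck16}. The earlier
reductions use nominals or a second operator to keep a certain concept fixed
during minimization. In ours the TBox keeps it fixed. It demands an instance for
every $n$-bit address, and only one element can take a given address without
becoming more atypical.

Several ingredients are borrowed. Filtering a minimal model and then guessing and
checking is the strategy of \citet{BLW09}, and our order on the filtered model is
the usual one from provability logic \citep{Boolos93}. In the lower bound, the
guard concept whose instances must be atypical, and the auxiliary typical
elements, follow \citet{GGOP13} and \citet{FG14}. Fixing a predicate by
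minimizing it together with its complement goes back to \citet{dKK89}. The flag
that can be dropped exactly when a counterexample exists is in the style of
\citet{EG93}.

\section{The logic $\Tmin$.}

We follow the presentation in \citet{FG14}. \emph{Classical} concepts $C$ and
\emph{extended} concepts $E$ are given by
\[
C ::= A \mid \neg C \mid C\sqcap C \mid \exists r.C,
\qquad
E ::= C \mid \T(A) \mid \neg E \mid E\sqcap E,
\]
where $A$ is a concept name and $r$ a role name. The symbols
$\sqcup,\forall,\top,\bot$ are the usual abbreviations. A knowledge base $\K$
consists of a TBox of inclusions $C\sqsubseteq C'$ and $\T(A)\sqsubseteq C$, and
an ABox of assertions $E(a)$ and $r(a,b)$.

\begin{definition}[Interpretations]
An interpretation $\I$ is an $\alc$ interpretation together with an irreflexive,
transitive and smooth relation $<$ on its domain $\Delta^\I$. Here $<$ is
\emph{smooth} if, for every $Z\subseteq\Delta^\I$, each element of $Z$ belongs
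to, or lies above a member of, the set $\Min_<(Z)$ of minimal elements of $Z$. We
put $\T(A)^\I=\Min_<(A^\I)$. Models of $\K$ are defined as in $\alc$.
\end{definition}

A strict partial order without infinite descending chains is smooth. We write
$\Diamond A$ for the auxiliary concept that the cited papers denote by
$\neg\Box\neg A$:
\[
(\Diamond A)^\I=\{d\in\Delta^\I\mid e<d\text{ for some }e\in A^\I\}.
\]
Thus $\T(A)^\I=(A\sqcap\neg\Diamond A)^\I$. Along with $\K$ we are given a finite
set $\Ls$ of concept names. The \emph{abnormalities} of an element $d$ are the
members of
\[
\ab^\I(d)=\{A\in\Ls\mid d\in(\Diamond A)^\I\}.
\]

\begin{definition}[Minimal models]\label{def:min}
We write $\J\prec\I$ if $\J$ and $\I$ have the same domain, agree on individual
names, and $\ab^\J(d)\subseteq\ab^\I(d)$ for all $d$, with strict inclusion for
some $d$. A model $\I$ of $\K$ is \emph{minimal} if $\K$ has no model
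$\J\prec\I$.
\end{definition}

The three reasoning tasks take $\K$, $\Ls$ and a query as input.
\begin{itemize}
\item \emph{Concept satisfiability:} is $E^\I\neq\emptyset$ in some minimal model
$\I$?
\item \emph{Subsumption:} is $E_1^\I\subseteq E_2^\I$ in all minimal models $\I$?
\item \emph{Instance checking:} is $a^\I\in E^\I$ in all minimal models $\I$?
\end{itemize}
We interpret only the names that occur in the input. This does not affect
minimality, because a competitor $\J$ can copy the values of all other names from
$\I$.

\section{Extending $\Tmin$ to $k$ typicality operators.}

Fix $k\geq 1$. The logic $\Tplus$ has operators $\T_1,\dots,\T_k$, each of which
may be used wherever $\T$ was. An interpretation carries irreflexive, transitive
and smooth relations $<_1,\dots,<_k$, and $\T_i$ and $\Diamond_i$ refer to $<_i$.
The input contains finite sets $\Ls_1,\dots,\Ls_k$ of concept names, and
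\[
\ab^\I(d)=\{(i,A)\mid 1\leq i\leq k,\ A\in\Ls_i,\ d\in(\Diamond_iA)^\I\}.
\]
Definition~\ref{def:min} and the reasoning tasks carry over verbatim. For $k=1$
we recover $\Tmin$.

\section{Complexity of reasoning in $\Tplus$.}

We show that concept satisfiability, non-subsumption and the complement of
instance checking are all $\nexpnp$-complete. The three problems are handled
together in both directions.

\subsection{Upper Bound.}

Fix an input and let $N$ be the set of its concept names, including those in the
sets $\Ls_i$. Let $\cl$ consist of
\begin{itemize}
\item the names in $N$ and all classical subconcepts of the input,
\item the concepts $\Diamond_iA$ for $A\in N$ and $1\leq i\leq k$,
\item a concept $\{a\}$, interpreted as $\{a^\I\}$, for each individual name $a$
of the input.
\end{itemize}
The size of $\cl$ is polynomial. The \emph{type} of an element $d$ is
$\tp^\I(d)=\{C\in\cl\mid d\in C^\I\}$. It determines $\ab^\I(d)$, and it
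determines which extended concepts of the input contain $d$. For a type $t$ we
put $t_i=\{A\in N\mid\Diamond_iA\in t\}$.

The first lemma lets us redistribute the types of a model over a new domain.

\begin{lemma}\label{lem:types}
Let $\I$ be a model of $\K$, and let $\tau$ map a set $\Delta$ onto the set of
types realized in $\I$. Suppose that for each individual name $a$ exactly one
$x\in\Delta$ has $\{a\}\in\tau(x)$. Then $\K$ has a model $\J$ with domain
$\Delta$ such that $\tp^\J(x)=\tau(x)$ for all $x\in\Delta$.
\end{lemma}

\begin{proof}
Let $a^\J$ be the element $x$ with $\{a\}\in\tau(x)$, and define
\begin{align*}
x\in A^\J &\iff A\in\tau(x),\\
(x,y)\in r^\J &\iff \tau(x)=\tp^\I(d)\text{ and }\tau(y)=\tp^\I(e)
   \text{ for some }(d,e)\in r^\I,\\
x<^\J_i y &\iff \tau(x)_i\subsetneq\tau(y)_i\text{ and }
   \tau(x)\cap N\subseteq\tau(y)_i.
\end{align*}
Each $<^\J_i$ is irreflexive and transitive. Its chains have at most $|N|+1$
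elements, so it is smooth.

We show by induction on $C\in\cl$ that $C^\J=\{x\mid C\in\tau(x)\}$. This is
immediate for concept names, for $\{a\}$ and for the Boolean constructors.

\emph{Case $\exists r.C$.} If $\exists r.C\in\tau(x)$, an element of $\I$ of type
$\tau(x)$ has an $r$-successor $e\in C^\I$. Any $y$ with $\tau(y)=\tp^\I(e)$ is
then an $r$-successor of $x$ in $C^\J$. Conversely, if $(d,e)$ witnesses
$(x,y)\in r^\J$ and $y\in C^\J$, then $e\in C^\I$, so
$\exists r.C\in\tp^\I(d)=\tau(x)$.

\emph{Case $\Diamond_iA$.} If $x<^\J_iy$ and $x\in A^\J$, then $A\in\tau(y)_i$ by
definition. Conversely, let $A\in\tau(y)_i$ and take $e$ of type $\tau(y)$ in
$\I$. By smoothness and transitivity, some $d\in\T_i(A)^\I$ lies below $e$. Take
$x$ with $\tau(x)=\tp^\I(d)$, so that $x\in A^\J$. Since $d<^\I_ie$, both
$\tau(x)\cap N$ and $\tau(x)_i$ are contained in $\tau(y)_i$. Since $d$ is
minimal in $A^\I$, we have $A\notin\tau(x)_i$. Hence $x<^\J_iy$.

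So $\J$ realizes the same types as $\I$, and $a^\J$ has the type of $a^\I$.
Therefore $\J$ satisfies the inclusions and concept assertions of $\K$. It
satisfies the role assertions by the definition of $r^\J$.
\end{proof}

We use this lemma once to shrink a minimal model, and once more to see that the
result is still minimal.

\begin{lemma}\label{lem:small}
For every minimal model $\I$ of $\K$ there is a minimal model that realizes the
same types and has at most $2^{|\cl|}$ elements.
\end{lemma}

\begin{proof}
Let $\Delta_0\subseteq\Delta^\I$ contain one element of each realized type, and
let $\rho\colon\Delta^\I\to\Delta_0$ send each element to the representative of
its type. No other element has the type of $a^\I$, so $a^\I\in\Delta_0$ and
$\rho^{-1}(a^\I)=\{a^\I\}$. Lemma~\ref{lem:types} gives a model $\I_0$ on
$\Delta_0$ in which every element keeps its type.

Suppose that $\K$ has a model $\J_0\prec\I_0$. Then $a^{\J_0}=a^{\I_0}=a^\I$, so
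Lemma~\ref{lem:types} applies to $\J_0$ and $\tau=\tp^{\J_0}\circ\rho$. It gives
a model $\J$ on $\Delta^\I$ with $a^\J=a^\I$ for all $a$, and with
\[
\ab^\J(d)=\ab^{\J_0}(\rho(d))\subseteq\ab^{\I_0}(\rho(d))=\ab^\I(d)
\]
for all $d$. As $\rho$ is onto, the inclusion is strict for some $d$. Thus
$\J\prec\I$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $k\geq1$, concept satisfiability in $\Tplus$ is in $\nexpnp$, and
subsumption and instance checking are in co-$\nexpnp$.
\end{theorem}

\begin{proof}
We must decide whether some minimal model has an element in $E$, in
$E_1\sqcap\neg E_2$, or in $\{a\}\sqcap\neg E$, respectively. This depends only
on the types that the model realizes, so by Lemma~\ref{lem:small} it suffices to
consider models with at most $2^{|\cl|}$ elements. Guess an interpretation $\I$
of this size, and check that it is a model of $\K$ with such an element. Then ask
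the oracle whether $\K$ has a model $\J\prec\I$, and accept if it has none. The
question is in $\mathsf{NP}$, since $\I$ is written out in the query and $\J$ has
the same domain.
\end{proof}

\subsection{Lower Bound.}

We start from the exponential analogue of $\exists\forall$-QBF. The following is
the case of two function quantifiers in Theorem~22 of \citet{Lueck16}; see also
\citet{Lohrey12}.

\begin{theorem}\label{thm:qbf}
It is $\nexpnp$-hard, under polynomial-time many-one reductions, to decide the
truth of sentences
\[
\Phi\;=\;\exists f\;\forall g\;\exists x_1\cdots\exists x_n\;\neg\varphi .
\]
Here $f$ and $g$ range over Boolean functions of given arities and the $x_j$ over
$\{0,1\}$. The formula $\varphi$ is a Boolean combination of the $x_j$ and of
terms $f(s)$ and $g(s)$, where $s$ is a tuple of variables $x_j$ and constants
$0,1$.
\end{theorem}

By adding unused variables and padding argument tuples with $0$, we may assume
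that $n\geq1$ and that $f$ and $g$ have arity $n$. Let $B=\{0,1\}^n$. We say that
$(f,g)$ \emph{solves} $\varphi$ if it makes $\varphi$ true at every $u\in B$. So
$\Phi$ is true iff there is an $f$ for which no pair $(f,g)$ solves $\varphi$.

Let $S$ consist of the argument tuples in $\varphi$ and the $n$ \emph{flips}
$(x_1,\dots,\neg x_j,\dots,x_n)$. Each $s=(s_1,\dots,s_n)\in S$ defines a map
$u\mapsto s(u)$ on $B$. Any point of $B$ can be reached from any other by flips.

The knowledge base $\K_\Phi$ uses a role name $r_s$ for each $s\in S$, and the
following concept names:
\begin{itemize}
\item $D$, $W$ and $G$;
\item the names in $\mathcal P=\{X_1,\dots,X_n,F\}$, and a further name $\bar P$
for each $P\in\mathcal P$.
\end{itemize}
A formula $\psi$ becomes a concept $\psi^*$ when we replace $0$, $1$, $x_j$,
$f(s)$, $g(s)$ by $\bot$, $\top$, $X_j$, $\exists r_s.F$, $\exists r_s.G$, and
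the connectives by the corresponding constructors. We need only one operator
$\T$, with
\[
\Ls=\{P,\bar P\mid P\in\mathcal P\}\cup\{W\}.
\]
If $k>1$, take $\T=\T_1$ and $\Ls_1=\Ls$, and put $\Ls_i=\emptyset$ for $i>1$, so
that the other orders play no role. The ABox is $\{D(a)\}$. The TBox contains,
for all $s\in S$, $1\leq j\leq n$, $P\in\mathcal P$ and $A\in\Ls$:
\begin{gather}
D\sqsubseteq\exists r_s.\top\sqcap\forall r_s.D \label{ax:succ}\\
D\sqcap s_j^*\sqsubseteq\forall r_s.X_j,\qquad
D\sqcap\neg s_j^*\sqsubseteq\forall r_s.\neg X_j \label{ax:addr}\\
D\sqcap\neg W\sqsubseteq\varphi^*\sqcap\forall r_s.\neg W \label{ax:flag}\\
D\sqcap\neg P\sqsubseteq\bar P \label{ax:bar}\\
\T(A)\sqsubseteq\neg D. \label{ax:atyp}
\end{gather}

Call the instances of $D$ \emph{cells}. The \emph{address} of a cell is the point
$u\in B$ with $u_j=1$ iff the cell is in $X_j$. Every model of $\K_\Phi$ has the
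following two properties.
\begin{itemize}
\item[(A)] A cell with address $u$ has an $r_s$-successor, and all its
$r_s$-successors are cells with address $s(u)$. This restates \eqref{ax:succ} and
\eqref{ax:addr}. Following flips from the cell $a$, we find a cell with every
address.
\item[(B)] If a cell $d$ is an instance of $A\in\Ls$, then $A\in\ab(d)$. This
restates \eqref{ax:atyp}.
\end{itemize}

An interpretation is a \emph{cube for} $(f,g)$ if its cells are exactly the
points of $B$, and each $u\in B$ has address $u$, is in $F$ iff $f(u)=1$, is in
$G$ iff $g(u)=1$, and has $s(u)$ as its only $r_s$-successor. A cube satisfies
\eqref{ax:succ} and \eqref{ax:addr}. In a cube, $\exists r_s.F$ holds at $u$ iff
$f(s(u))=1$, and likewise for $G$ and $g$. Hence:
\begin{itemize}
\item[(C)] In a cube for $(f,g)$, all cells are in $\varphi^*$ iff $(f,g)$ solves
$\varphi$.
\end{itemize}

The abnormalities of the cells will record their addresses and the function $f$,
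while $g$ is free to vary. The remaining abnormality $W$ can be removed exactly
when some $g$ completes $f$ to a solution.

\begin{lemma}\label{lem:red}
If $\Phi$ is true, then $\K_\Phi$ has a minimal model in which $a$ is an instance
of $W$. If $\Phi$ is false, then no minimal model of $\K_\Phi$ has a cell in $W$.
\end{lemma}

\begin{proof}
\emph{Suppose that $\Phi$ is true}, with witness $f$. Let $\I$ be a cube for $f$
and an arbitrary $g$, with domain $B\cup\{c_A\mid A\in\Ls\}$ and $a^\I\in B$,
completed as follows. Each $u\in B$ is in $W$, and it is in $\bar P$ iff it is
not in $P$. The new element $c_A$ belongs to $A$ and to no other concept name.
The order consists of the pairs $c_A<u$ with $u\in B\cap A^\I$. Then $\I$ is a
model of $\K_\Phi$, with \eqref{ax:flag} holding vacuously, and
\[
\ab^\I(c_A)=\emptyset,\qquad
\ab^\I(u)=\{A\in\Ls\mid u\in A^\I\}\quad\text{for }u\in B.
\]

Assume that $\K_\Phi$ has a model $\J\prec\I$. Let $d$ be a cell of $\J$ and
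$P\in\mathcal P$. By \eqref{ax:bar} and (B), the set $\ab^\J(d)$ contains $P$ if
$d\in P^\J$, and it contains $\bar P$ if $d\notin P^\J$. Since
$\ab^\J(d)\subseteq\ab^\I(d)$, it follows that
\[
d\in B,\qquad
d\in P^\J\iff d\in P^\I\ \text{ for all }P\in\mathcal P,\qquad
\ab^\J(d)\supseteq\ab^\I(d)\setminus\{W\}.
\]
So every cell of $\J$ is a point of $B$ and is its own address. By (A), every
point of $B$ is a cell of $\J$, and $\J$ is a cube for $(f,g')$, with the same
$f$ and some $g'$.

As $\J\prec\I$, some element has lost an abnormality. That element must be a
point $u\in B$, and the abnormality must be $W$. Then $u\notin W^\J$ by (B).
Inclusion \eqref{ax:flag} spreads $\neg W$ along the flips to all of $B$, and
hence puts every cell in $\varphi^*$. By (C), the pair $(f,g')$ solves $\varphi$,
contrary to the choice of $f$. So $\I$ is minimal.

\emph{Suppose that $\Phi$ is false}, and let $\I$ be a model of $\K_\Phi$ with a
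cell $d_0\in W^\I$. Using (A), choose one cell for each address, with $a^\I$
among the chosen cells, and identify each chosen cell with its address. Let $f$
be the characteristic function of $F^\I$ on $B$. Since $\Phi$ is false, there is
a $g$ such that $(f,g)$ solves $\varphi$. Obtain $\J$ from $\I$ by setting
\[
D^\J=B,\qquad W^\J=\emptyset,\qquad G^\J=\{u\in B\mid g(u)=1\},\qquad
r_s^\J=\{(u,s(u))\mid u\in B\},
\]
and keeping everything else, including the order.

Then $\J$ is a cube for $(f,g)$ that satisfies $D(a)$, and \eqref{ax:flag} holds
by (C). Inclusions \eqref{ax:bar} and \eqref{ax:atyp} are inherited from $\I$,
because $D$ has only shrunk, $W$ is empty, and the other names in $\Ls$ are
unchanged. So $\J$ is a model of $\K_\Phi$. Moreover,
$\ab^\J(d)=\ab^\I(d)\setminus\{W\}$ for all $d$, and $W\in\ab^\I(d_0)$ by (B).
Hence $\J\prec\I$, and $\I$ is not minimal.
\end{proof}

\begin{theorem}\label{thm:lower}
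For every $k\geq1$, concept satisfiability in $\Tplus$ is $\nexpnp$-hard, and
subsumption and instance checking are co-$\nexpnp$-hard.
\end{theorem}

\begin{proof}
We can compute $\K_\Phi$ and $\Ls$ in polynomial time. By Lemma~\ref{lem:red},
each of the following is equivalent to the truth of $\Phi$: the concept
$D\sqcap W$ is satisfiable; $D$ is not subsumed by $\neg W$; and $a$ is not an
instance of $\neg W$. Now apply Theorem~\ref{thm:qbf}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the main result.

\begin{corollary}\label{cor:main}
In $\Tplus$ with any fixed number $k\geq1$ of typicality operators, and in
particular in $\Tmin$, concept satisfiability is $\nexpnp$-complete, and
subsumption and instance checking are co-$\nexpnp$-complete.
\end{corollary}

\citet{FG14} also states these bounds for the logics obtained by adding nominals
and either inverse roles ($\alcio$) or qualified number restrictions ($\alcqo$).
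Our proof covers them too.

\begin{corollary}
Corollary~\ref{cor:main} remains true when the classical concepts are those of
$\alcio$ or of $\alcqo$, with numbers written in binary.
\end{corollary}

\begin{proof}
The lower bounds are inherited. Nominals are already part of our types. The
definition of $r^\J$ in Lemma~\ref{lem:types} treats both ends of an edge alike,
so the case $\exists r^-.C$ is symmetric to the case $\exists r.C$. This settles
$\alcio$.

For $\alcqo$, use negation to write all role restrictions in the form
$({\geq}\,\ell\;r.C)$, and let $m\geq1$ be the least bound on the numbers $\ell$.
Let $\#t$ be the number of elements of type $t$ in $\I$. In
Lemma~\ref{lem:types}, assume in addition that each $t$ has at least
$\min(m,\#t)$ preimages under $\tau$, and define $r^\J$ as follows. For each $x$
choose an element $d$ of type $\tau(x)$. If $d$ has $j$ $r$-successors of type
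$t$, give $x$ exactly $\min(m,j)$ $r$-successors in $\tau^{-1}(t)$. Truncating
summands at $m$ does not change whether a sum is at least $\ell$, so the
induction goes through. Role assertions are preserved, because a type containing
some $\{a\}$ has one instance and one preimage.

In Lemma~\ref{lem:small}, let $\Delta_0$ contain $\min(m,\#t)$ elements of each
type $t$, and let $\rho$ preserve types and fix $\Delta_0$ pointwise. The extra
assumption holds in the first application of Lemma~\ref{lem:types} by the choice
of $\Delta_0$, and in the second because $\rho$ is onto. The size bound becomes
$m\cdot2^{|\cl|}$, which is still exponential, so the algorithm of
Theorem~\ref{thm:upper} applies.
\end{proof}

\section{Conclusions}

We have determined the complexity of concept satisfiability, subsumption and
instance checking in $\Tplus$ without passing through circumscription. A minimal
model stays minimal when it is cut down to one element per type, and this gives
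the upper bounds. Five axiom schemes let minimality express a universal
quantifier over Boolean functions, and this gives the lower bounds. One
typicality operator is enough for the reduction, so the further operators do not
raise the worst-case complexity of these tasks.

Our reduction minimizes $2n+3$ concepts. For circumscribed $\alc$ knowledge
bases, \citet{BLW09} showed that a constant bound on the number of minimized and
fixed concept names lowers the complexity of satisfiability to
$\mathsf{NP}^{\mathsf{NExp}}$. We have not determined the exact complexity of
$\Tplus$ when the sets $\Ls_i$ have bounded size.

\begin{thebibliography}{99}

\bibitem[Baader et~al.(2003)]{handbook}
F.~Baader, D.~Calvanese, D.~McGuinness, D.~Nardi, and P.~Patel-Schneider,
editors.
\emph{The Description Logic Handbook}. Cambridge University Press, 2003.

\bibitem[Baader and Hollunder(1995)]{BH95}
F.~Baader and B.~Hollunder.
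Embedding defaults into terminological knowledge representation formalisms.
\emph{Journal of Automated Reasoning}, 14(1):149--180, 1995.

\bibitem[Bonatti et~al.(2009)]{BLW09}
P.~A. Bonatti, C.~Lutz, and F.~Wolter.
The complexity of circumscription in description logic.
\emph{Journal of Artificial Intelligence Research}, 35:717--773, 2009.

\bibitem[Boolos(1993)]{Boolos93}
G.~Boolos.
\emph{The Logic of Provability}. Cambridge University Press, 1993.

\bibitem[de~Kleer and Konolige(1989)]{dKK89}
J.~de~Kleer and K.~Konolige.
Eliminating the fixed predicates from a circumscription.
\emph{Artificial Intelligence}, 39(3):391--398, 1989.

\bibitem[Eiter and Gottlob(1993)]{EG93}
T.~Eiter and G.~Gottlob.
Propositional circumscription and extended closed-world reasoning are
$\Pi^P_2$-complete.
\emph{Theoretical Computer Science}, 114(2):231--245, 1993.

\bibitem[Fern\'andez~Gil(2014)]{FG14}
O.~Fern\'andez~Gil.
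On the non-monotonic description logic $\Tmin$.
arXiv:1404.6566, 2014.

\bibitem[Giordano et~al.(2013)]{GGOP13}
L.~Giordano, V.~Gliozzi, N.~Olivetti, and G.~L. Pozzato.
A non-monotonic description logic for reasoning about typicality.
\emph{Artificial Intelligence}, 195:165--202, 2013.

\bibitem[Lohrey(2012)]{Lohrey12}
M.~Lohrey.
Model-checking hierarchical structures.
\emph{Journal of Computer and System Sciences}, 78(2):461--490, 2012.

\bibitem[L\"uck(2016)]{Lueck16}
M.~L\"uck.
Complete problems of propositional logic for the exponential hierarchy.
arXiv:1602.03050, 2016.

\bibitem[Lutz et~al.(2023)]{LMN23}
C.~Lutz, Q.~Mani\`ere, and R.~Nolte.
Querying circumscribed description logic knowledge bases.
In \emph{Proceedings of KR 2023}. arXiv:2306.04546.

\end{thebibliography}
\end{document}
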